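\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\tY}{\widetilde{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ps}{\Pi_{\mathrm{sym}}}
\DeclareMathOperator{\sign}{sign}

\title{Label Noise: Convex Ignorance Is Not Bliss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu, Zhang, Gangrade and Scott showed that minimizing the 0/1 loss on noisy labels is nearly minimax optimal, and implemented this principle by logistic regression on label-free features. We prove that no feature extractor of polynomial dimension carries the guarantee over to the implementation. Our inputs are uniform on $\{\pm1\}^d$, the clean labels are linearly separable, and the noise is symmetric, with rate below $1\%$ outside a set of mass $1/D$. For \emph{every} feature map of dimension $D=d^k$, two such problems have exactly the same population logistic loss, although their Bayes classifiers disagree with probability $\Omega(1/\sqrt{k})$. This leaves an error floor of order $\sqrt{\log d/\log D}$ even with unlimited data. The order of the separation is optimal, and it is also the exact order of the floor for the hinge loss. For least squares and all other linear smoothers we prove a finite-sample result: the minimax floor is strictly higher, of order $\sqrt{(\log k)/k}$.
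\end{abstract}

\section{Introduction}

Classification with label noise involves an instance $X$, a clean label $Y$ and a noisy label $\tY$. A classifier is trained on copies of $(X,\tY)$ and judged on $(X,Y)$.

\citet{zhu} study instance-dependent noise through the \emph{relative signal strength} (RSS), the ratio of the noisy margin to the clean margin. Suppose the RSS exceeds $\kappa$ outside a set of mass $\epsilon$, and a class of dimension $V$ contains a noisy Bayes classifier. They show that noise-ignorant empirical risk minimization (NI-ERM) with the 0/1 loss has clean excess risk at most
\begin{equation}\label{eq:zhu}
\epsilon+\tilde O\big(\kappa^{-1}\sqrt{V/n}\big).
\end{equation}
Their practical method is different. It extracts features without using labels and then fits a \emph{linear probe} by logistic regression. It performs very well, but \eqref{eq:zhu} does not cover it.

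This work asks whether a good enough feature extractor can close that gap. Convex losses are known to fail under noise for particular features. The extractor, however, may know the distribution of $X$ exactly and may be designed to prevent such failures. On a finite domain, one indicator feature per point does prevent them. The question is therefore how many features are needed.

We show that polynomially many never suffice, even for a uniform input distribution and arbitrarily light noise. With $d^k$ features in input dimension $d$, the worst-case excess risk of the probe stays above a constant times $1/\sqrt k$, on problems for which \eqref{eq:zhu} tends to $d^{-k}$. No boundedness, smoothness or conditioning of the features is assumed. The order $1/\sqrt k$ is optimal, and it is the same order that polynomial regression pays against arbitrary labels.

\section{Literature review}

For noise of constant rate, \citet{long} construct separable data on which convex potential minimization fails. For instance-dependent symmetric noise of bounded rate, known as Massart noise, \citet{awasthi} show that the hinge loss fails on the uniform ball, and \citet{dgt} rule out all convex surrogates in the distribution-free setting. These results concern the raw features. On the positive side, \citet{xue} prove that least-squares probes on contrastive features tolerate noise when the data have tight sub-classes.

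Statistical query lower bounds cover wider families of learners. Several of them use specially built marginals, both for Massart noise \citep{dk} and for non-adaptive queries \citep{df}. For the Gaussian marginal and Massart noise, \citet{dkktz} find complexity $d^{\Theta(\log(1/\gamma))}$ when the minority class has mass $\gamma$. With resources $d^k$, this forces only an error exponentially small in $k$. Gaussian lower bounds with a quadratic exponent are known for the harder tasks of agnostic learning \citep{dkpz} and testable learning \citep{dikl}. Like the agnostic bound, our proof obtains the noise from linear programming duality. Statistical queries are bounded and answered approximately, whereas we match unbounded features exactly.

The nearest result is that of \citet{dls}, who bound the agnostic approximation ratio of convex surrogates over arbitrary feature maps. Their noise is adversarial, and their marginal is chosen after the feature map. Their bound therefore does not apply to an extractor trained on that marginal. Here the marginal is fixed in advance and the noise preserves the Bayes classifier. \citet{kms} prove fixed-marginal dimension bounds for the squared loss, and explain why strong analogues for the 0/1 loss would settle open problems in circuit complexity. Our targets are exactly representable with $d+1$ features, so our bounds concern which classifier the probe selects. Technical ideas taken from other work are credited where they are used.

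\section{Problem statement}

\emph{Notation.} Let $d$ be odd and let $X$ be uniform on $\X=\{\pm1\}^d$. Norms and inner products of functions refer to this distribution, and $\chi_S(x)=\prod_{i\in S}x_i$. The letters $c,C$ denote positive absolute constants that may change between uses, and $c_\kappa,C_\kappa$ may also depend on $\kappa$. The parameter $k$ is always an integer.

Labels are $\pm1$, and the target class is
\[
\F=\big\{f_{w,j}(x)=\sign(w\cdot x-j):\ w\in\{\pm1\}^d,\ j\text{ even},\ |j|<d\big\}.
\]
It has at most $d2^d$ members, so its VC dimension is at most $2d$.

\paragraph{Noise transition perspective.}
A \emph{problem} is a pair $(f,m)$ with $f\in\F$ and $m:\X\to[0,1]$. The clean label is $Y=f(X)$, and it is flipped with probability $(1-m(X))/2$. Thus $\E[\tY\mid X]=m(X)f(X)$, and $f$ is a Bayes classifier for both the clean and the noisy labels. A score $p:\X\to\R$ predicts by its sign, with ties broken by a fair coin. Its clean risk $R(p)$ is also its excess risk.

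\paragraph{Signal strength perspective.}
The RSS at $x$ equals $m(x)$. Hence
\[
\Ps(\epsilon,\kappa)=\big\{(f,m):\ \P(m(X)>\kappa)\ge1-\epsilon\big\}
\]
is a subclass of the model $\Pi(\epsilon,\kappa)$ of \citet{zhu}, and \eqref{eq:zhu} holds on it with $V\le 2d$. Taking $\kappa=0.98$ means a flip probability below $1\%$ outside a set of mass $\epsilon$.

\paragraph{Linear probes.}
A probe consists of a feature map $\phi:\X\to\R^D$, a convex loss $\ell:\R\to\R$ and a convex penalty $\Psi:\R^D\to\R$. With unlimited data it returns the score $\langle\theta,\phi\rangle$, where $\theta$ minimizes
\begin{equation}\label{eq:probe}
\E\,\ell\big(\tY\langle\theta,\phi(X)\rangle\big)+\Psi(\theta).
\end{equation}
An intercept counts as one feature. We assume the minimum is attained for every problem.

\section{Twin problems}

The logistic loss depends on the labels through a single vector, called the \emph{mean operator} by \citet{patrini}. Our lower bound comes from problems that share it.

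\begin{definition}[Twins]
The mean operator of $(f,m)$ is $\mu_\phi(f,m)=\E[\tY\phi(X)]=\E[mf\phi]$. Two problems are \emph{$\phi$-twins} if their mean operators are equal.
\end{definition}

\begin{proposition}[\citealp{patrini}]\label{prop:twins}
For the logistic loss and for the squared loss, $\phi$-twins give the same function of $\theta$ in \eqref{eq:probe}.
\end{proposition}

Indeed, both losses satisfy $\ell(yt)=\frac12(\ell(t)+\ell(-t))-ayt$ for a constant $a$ and $y=\pm1$. Two examples show what is needed for twins with different Bayes classifiers to exist.

\begin{example}[Constant noise]
Let $\phi(x)=(1,x)$ and let $m>0$ be constant. Then $\mu_\phi(f_{w,j},m)=m\,(\E f_{w,j},\,b_jw)$, where $b_j>0$ decreases with $|j|$. This vector determines $w$ and $j$. Under noise of constant rate, the raw features already identify the Bayes classifier.
\end{example}

\begin{example}[Point indicators]\label{ex:points}
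Let $\phi$ list the indicators of the points of a set $Z$. If $m>0$ everywhere, the mean operator reveals $f$ on $Z$. By a union bound, some $Z$ of size $O(d/\delta)$ distinguishes all pairs in $\F$ that disagree with probability at least $\delta$.
\end{example}

The features in Example~\ref{ex:points} are useless in practice, since a sample of polynomial size is unlikely to meet $Z$. Still, they show that a theorem producing distant twins for all feature maps must allow $\epsilon>0$. We need only $\epsilon=d^{-k}$.

\section{Upper and lower bounds}

\subsection{Minimax lower bound}

\begin{theorem}[Every Feature Map Has Distant Twins]\label{thm:main}
Let $\kappa\in(0,1)$, let $J\ge1$ be an integer, and let $d\ge d_0(\kappa,J)$ and $1\le k\le d^{1/3}$. For every $\phi:\X\to\R^D$ with $D\le d^k$, there are $J+1$ mutual $\phi$-twins $(f_i,m_i)\in\Ps(d^{-k},\kappa)$ such that
\[
\P\big(f_i(X)\ne f_{i'}(X)\big)\ \ge\ \frac{c\,(1-\kappa)}{J\sqrt k}\qquad\text{for all }i\ne i'.
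\]
Consequently, if any $J$ classifiers are computed from the population logistic or squared loss, then on one of these problems all $J$ have excess risk at least $c(1-\kappa)/(2J\sqrt k)$.
\end{theorem}

With $J=1$, the theorem covers every penalty, optimizer and stopping rule that sees the labels only through the loss. A larger $J$ covers tuning over a grid of $J$ settings, even if the winner is selected using clean labels.

The proof, in Appendix~\ref{app:main}, uses parallel halfspaces whose boundaries lie in a thin slab. Their difference inside the slab is cancelled by slightly varying the noise rate outside it. By duality, this is possible unless some linear combination of the features concentrates on the slab. A Fourier argument shows that $d^k$ bounded features cannot do this for many slabs of mass about $1/\sqrt k$. A separate rank argument, which uses no bound on magnitudes, reduces arbitrary features to bounded ones.

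Other losses depend on more than the mean operator, but the construction can be adjusted. Call a convex loss \emph{$\beta$-balanced} if there is $h_0>0$ such that
\[
\beta h_0\le-(a+b)\le h_0\qquad\text{for all }t\in\R,\ a\in\partial\ell(t),\ b\in\partial\ell(-t).
\]
The logistic and squared losses are $1$-balanced, and the hinge loss is $\frac12$-balanced. Every nonincreasing convex Lipschitz loss with $\ell'(0)<0$ is $\beta$-balanced for some $\beta>0$.

\begin{theorem}[Lower Bound for Convex Probes]\label{thm:convex}
Let $\ell$ be $\beta$-balanced, $0<\kappa<\beta$, $d\ge d_0(\kappa/\beta)$ and $1\le k\le d^{1/3}$. For every $\phi$ with $D\le d^k$ and every convex penalty, there is a problem in $\Ps(d^{-k},\kappa)$ on which some minimizer of \eqref{eq:probe} has excess risk at least $c(1-\kappa/\beta)/\sqrt k$.
\end{theorem}

\subsection{Upper bound}

Low-degree monomials match both lower bounds.

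\begin{theorem}[Upper Bound]\label{thm:upper}
Let $1\le k\le d$ and $\phi=(\chi_S)_{|S|<k}$, so that $D\le d^k$.
\begin{enumerate}
\item[(i)] Any $\phi$-twins in $\Ps(\epsilon,\kappa)$ have Bayes classifiers that disagree with probability at most $\epsilon+C/(\kappa\sqrt k)$.
\item[(ii)] On $\Ps(\epsilon,\kappa)$, every minimizer of \eqref{eq:probe} with the hinge loss and $\Psi=0$ has excess risk at most $\epsilon+C/(\kappa\sqrt k)$.
\end{enumerate}
\end{theorem}

Fix $\kappa<\frac12$ and let $D=d^k$, with $d$ and $k$ as in Theorem~\ref{thm:convex}. Then the best worst-case excess risk of a hinge probe with $D$ features on $\Ps(1/D,\kappa)$ is
\[
\Theta\Big(\sqrt{\log d/\log D}\Big).
\]
The upper bound is the polynomial regression argument of \citet{kkms}, which was designed for arbitrary labels. Theorems~\ref{thm:main} and~\ref{thm:convex} show that high RSS does not improve its order for these probes.

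\subsection{Bounded features need no low-signal region}

For normalized features we can take $\epsilon=0$ and allow any dimension, at the cost of making the twins approximate.

\begin{proposition}\label{prop:kernel}
Let $\kappa\in(0,1)$, $d\ge d_0(\kappa)$ and $1\le k\le d^{1/3}$. Let $\phi$ map $\X$ into the unit ball of a Hilbert space. There are two problems in $\Ps(0,\kappa)$ whose mean operators are within $d^{-k}$ and whose Bayes classifiers disagree with probability at least $c(1-\kappa)/\sqrt k$.
\end{proposition}

With the penalty $\frac\lambda2\|\theta\|^2$, strong convexity puts the two logistic scores within $d^{-k}/\lambda$ of each other everywhere. On one of the two problems, a fraction $\Omega((1-\kappa)/\sqrt k)$ of the inputs is therefore misclassified or has margin at most $d^{-k}/\lambda$.

\section{Finite samples under noise immunity}

So far the features were fixed and the sample was unlimited. A self-supervised extractor may also be fitted to the training inputs. For least squares we can allow this, at every sample size. We can also take $\epsilon=0$, so that the problems are immune to label noise in the sense of \citet{zhu}.

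\begin{definition}[Linear Smoother]
Let $\omega$ consist of $X_1,\dots,X_n$ and an independent random seed. A \emph{linear smoother} returns a score $\hat p(x)=\sum_{i=1}^n a_i(\omega,x)\tY_i$. It has \emph{rank} at most $D$ if, for each $\omega$, the functions $a_i(\omega,\cdot)$ span at most $D$ dimensions.
\end{definition}

Ridge regression on $D$ label-free features has rank at most $\min(n,D)$. Kernel ridge regression and nearest-neighbor voting have rank at most $n$, for any kernel or metric learned without labels.

\begin{theorem}[Minimax Risk of Linear Smoothers]\label{thm:smoother}
Let $\kappa\in(0,1)$, $d\ge d_0(\kappa)$ and $2\le k\le d^{1/3}$. Then
\[
c_\kappa\sqrt{\frac{\log k}{k}}\ \le\ \inf_{\hat p}\ \sup_{(f,m)\in\Ps(0,\kappa)}\E R(\hat p)\ \le\ C_\kappa\sqrt{\frac{\log k}{k}},
\]
where the infimum is over all $n$ and all linear smoothers of rank at most $d^k$.
\end{theorem}

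For fixed small $\delta$ and large $d$, error $\delta$ thus requires rank $d^{\Theta(\delta^{-2}\log(1/\delta))}$, while the hinge loss needs only $d^{O(\delta^{-2})}$ features. The lower bound uses only the targets $f_{w,0}$. For these targets and constant $m>0$, the rank-$d$ smoother $\frac1n\sum_i\tY_i\,X_i\cdot x$ converges to a positive multiple of $w\cdot x$. The whole floor is therefore caused by the dependence of the noise rate on the instance.

\section{Practical implication}

\citet{zhu} observed that their probes were robust for each extractor they tried. Our results do not conflict with those experiments, but they restrict the possible explanations. High RSS, linear separability and exact knowledge of the input distribution are together not enough to guarantee robustness. An explanation has to use more, such as the cluster structure assumed by \citet{xue} or a restriction on how the noise rate varies.

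Clean probing accuracy also does not certify robustness. Appending $(1,x)$ to any extractor makes every target in $\F$ linearly separable, and Theorem~\ref{thm:main} still applies to the enlarged map.

\section{Conclusions}

The guarantee for NI-ERM does not transfer to logistic, hinge or least-squares probes of polynomial dimension, whichever features are used. We determined the optimal separation of twins and the minimax floors for the hinge loss and for linear smoothers.

Theorems~\ref{thm:main} and~\ref{thm:convex} concern the population objective, and their noise depends on the feature map. We have not shown that the logistic probe itself attains the order $1/\sqrt k$. Our constants are not optimized, so the bounds give no numerical prediction for a particular data set.

\appendix
\section{Appendix: proofs}

\subsection{Proof of lower bound: Theorem \ref{thm:main}}\label{app:main}

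Throughout, $d$ is large and $1\le k\le d^{1/3}$. Put
\[
\Delta=d^k,\qquad\sigma=200\sqrt{k/d},
\]
and let $s\ge2$ be even with $s\sigma\le1$. Let $w,x$ be independent and uniform on $\X$. For odd $t$, define the \emph{level} $L_t=\{w\cdot x=t\}$. The \emph{slab} $W=\{|w\cdot x|<s\}$ consists of $s$ levels. When $w$ is fixed, we regard these as subsets of $\X$. By Stirling's formula,
\begin{equation}\label{eq:level}
\P(L_t)\ge c/\sqrt d\qquad\text{for odd }|t|\le3\sqrt d.
\end{equation}

The first lemma says that a bounded inner product cannot concentrate on a level. The idea of passing from level averages of such a matrix to a low-degree polynomial appears in \citet{razborov} and \citet{dls}.

\begin{lemma}\label{lem:flat}
Let $A(w,x)=\langle a(w),b(x)\rangle$, where $a$ and $b$ map into the unit ball of a Hilbert space. For every odd $t$,
\[
\big|\E[A\one_{L_t}]\big|\le\sigma\,\E\big[|A|\one_{W^c}\big]+26\Delta^{-20}.
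\]
\end{lemma}

\begin{proof}
Let $\Phi(t)=\E[A\one_{L_t}]$, $r=80k$, $\delta=d^{-r/4}=\Delta^{-20}$ and $B=\sum_t|\Phi(t)|+\delta$. Expanding $e^{i\alpha w\cdot x}=\prod_l(\cos\alpha+iw_lx_l\sin\alpha)$ gives
\[
\widehat\Phi(\alpha):=\sum_t\Phi(t)e^{i\alpha t}=\sum_{j=0}^dc_j(i\sin\alpha)^j(\cos\alpha)^{d-j},
\qquad c_j=\sum_{|S|=j}\big\langle\E[a\chi_S],\E[b\chi_S]\big\rangle.
\]
By Cauchy--Schwarz and Parseval, $\sum_j|c_j|\le1$. Also $|\widehat\Phi|\le B-\delta$.

Let $|\alpha|\le\pi/4$ and $y=\tan\alpha$. Then $\widehat\Phi=(1+y^2)^{-d/2}\sum_jc_j(iy)^j$, and $(1+y^2)^{-d/2}\le e^{-dy^2/4}$. If $|y|\ge d^{-1/4}$, this gives $|\widehat\Phi|\le e^{-\sqrt d/4}\le\delta$, because $r\ln d\le\sqrt d$.

If $|y|\le d^{-1/4}$, then $\widehat\Phi$ is within $\delta$ of $(1+y^2)^{-d/2}Q(y)$, where $Q(y)=\sum_{j\le r}c_j(iy)^j$. Put $y_0=\sqrt{r/d}\le d^{-1/4}$. On $[-y_0,y_0]$ we obtain $|Q|\le e^{r/2}B$. A polynomial of degree $r$ bounded by $1$ on $[-1,1]$ is bounded by $(2|z|)^r$ at real $|z|\ge1$, by the extremal property of Chebyshev polynomials. So for $y=zy_0$ with $|z|\ge7$,
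\[
(1+y^2)^{-d/2}|Q(y)|\le B\big(2\sqrt e\,|z|e^{-z^2/4}\big)^r\le Be^{-|z|}.
\]
For $|z|\le7$ we use $|\widehat\Phi|\le B$. Since $d\alpha\le dy$,
\[
\int_{-\pi/4}^{\pi/4}|\widehat\Phi(\alpha)|\,d\alpha\le16y_0B+2\delta.
\]
Shifting $\alpha$ by $\pi/2$ reverses the sequence $(c_j)$, up to factors of modulus one. The same bound therefore holds on the other three quarter circles.

Let $M=\max_t|\Phi(t)|$. Fourier inversion and $11y_0\le\sigma/2$ give
\[
M\le11y_0\sum_t|\Phi(t)|+13\delta\le\frac\sigma2\Big(sM+\E\big[|A|\one_{W^c}\big]\Big)+13\delta.
\]
Since $s\sigma\le1$, the claim follows.
\end{proof}

The second lemma replaces boundedness by rank. A low-rank matrix that is moderate outside the slab is rarely enormous inside it.

\begin{lemma}\label{lem:tail}
If the matrix $A(w,x)$ has rank at most $\Delta$ and $\E[|A|\one_{W^c}]\le\sqrt d$, then $\P(|A|>\Delta^{13})\le2\Delta^{-5}$.
\end{lemma}

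\begin{proof}
Let $l=\lfloor\sqrt d\rfloor$ and $N=\Delta^6\le e^{l/8}$. By Hoeffding's inequality, a Hamming ball of radius $l/4$ covers at most a fraction $e^{-l/8}$ of the $l$-cube. We can thus greedily choose $S_1,\dots,S_N\subseteq\{1,\dots,l\}$ with $|S_i\triangle S_j|>l/4$ for $i\ne j$.

Fix an odd $t$ with $|t|<s$, and draw $(w,x)$ uniformly from $L_t$. Choose a uniformly random ordered list of $l$ distinct coordinates on which $w$ and $x$ agree. Obtain $w^i$ and $x^i$ by flipping, in $w$ and in $x$, the listed coordinates indexed by $S_i$. Then
\[
w^i\cdot x^j=t-2|S_i\triangle S_j|.
\]
The law of $(w^i,x^j)$ is invariant under simultaneous signed permutations of the coordinates. These act transitively on each level, so $(w^i,x^j)$ is uniform on its level. For $i=j$ the level is $t$. For $i\ne j$ it lies in $[-3\sqrt d,-s]$, because $s\le\sqrt d/200$. By \eqref{eq:level}, the matrix $A_{ij}=A(w^i,x^j)$ satisfies $\E|A_{ij}|\le Cd$ for $i\ne j$.

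At most $\Delta$ indices $i$ satisfy $|A_{ii}|>\sum_{j\ne i}|A_{ij}|$. Indeed, the principal submatrix on those indices is strictly diagonally dominant, hence nonsingular. Every other index with $|A_{ii}|>\Delta^{13}$ has $\sum_{j\ne i}|A_{ij}|>\Delta^{13}$. Averaging over $i$ and applying Markov's inequality,
\[
\P\big(|A|>\Delta^{13}\mid L_t\big)\le\frac\Delta N+\frac{CNd}{\Delta^{13}}\le\Delta^{-5}+C\Delta^{-6}.
\]
The complement of the slab contributes at most $\sqrt d\,\Delta^{-13}$.
\end{proof}

We now find, for each level of the slab, a signal that is orthogonal to all the features.

\begin{lemma}\label{lem:invisible}
Let $\Hs\subseteq\R^\X$ be a subspace of dimension at most $\Delta$. There is $w\in\X$ such that, for every odd $t$ with $|t|<s$, some $\zeta_t\perp\Hs$ satisfies
\begin{equation}\label{eq:box}
0\le\zeta_t\le1\ \text{ on }L_t,\qquad\zeta_t=0\ \text{ on }W\setminus L_t,\qquad|\zeta_t|\le\sigma\ \text{ on }W^c,
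\end{equation}
and $\E_x[(1-\zeta_t)\one_{L_t}]\le\Delta^{-2}$.
\end{lemma}

\begin{proof}
Fix $t$, and say that $w$ \emph{fails} if no such $\zeta_t$ exists. Since $s<d$, it suffices to show that at most a fraction $1/d$ of all $w$ fail. Suppose that more do.

\emph{Duality.} Maximize $\E_x[\zeta\one_{L_t}]$ over $\zeta\perp\Hs$ satisfying \eqref{eq:box}. This linear program is feasible, since $\zeta=0$ is allowed. By duality its value is
\[
\min_{q\in\Hs}\ \E_x\big[(1-q)_+\one_{L_t}\big]+\sigma\E_x\big[|q|\one_{W^c}\big].
\]
Since $1-(1-q)_+=\min(q,1)$, every failing $w$ has some $q_w\in\Hs$ with
\begin{equation}\label{eq:dual}
\E_x\big[\min(q_w,1)\one_{L_t}\big]-\sigma\E_x\big[|q_w|\one_{W^c}\big]>\Delta^{-2}.
\end{equation}
In particular, $\E_x[|q_w|\one_{W^c}]\le1/\sigma\le\sqrt d$. Put $q_w=0$ for all other $w$.

\emph{Truncation.} Lemma~\ref{lem:tail} applies to $A(w,x)=q_w(x)$. Let $U$ be the set of failing $w$ with $\P_x(|q_w|>\Delta^{13})\le4d\Delta^{-5}$. By Markov's inequality, $\P(U)\ge1/(2d)$.

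Among $\{q_w:w\in U\}$, choose a basis $q^1,\dots,q^{D'}$ of their span whose determinant is largest in absolute value. This is a barycentric spanner \citep{ak}: by Cramer's rule, $q_w=\sum_ia_i(w)q^i$ with $|a_i(w)|\le1$ for all $w\in U$. Let $G=\{x:\max_i|q^i(x)|\le\Delta^{13}\}$. Then $\P(G^c)\le4d\Delta^{-4}\le\Delta^{-2}/2$.

\emph{Contradiction.} The matrix $A'(w,x)=\one_U(w)\one_G(x)q_w(x)$ is an inner product of vectors of norms at most $\sqrt\Delta$ and $\sqrt\Delta\,\Delta^{13}$. For $w\in U$ we have $A'\ge\min(q_w,1)-\one_{G^c}$ and $|A'|\le|q_w|$. By \eqref{eq:dual} and Lemma~\ref{lem:flat},
\[
\frac1{2d}\cdot\frac{\Delta^{-2}}2\ \le\ \E[A'\one_{L_t}]-\sigma\E\big[|A'|\one_{W^c}\big]\ \le\ 26\,\Delta^{14}\Delta^{-20}.
\]
This is false for large $d$, because $\Delta\ge d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\tau=(1-\kappa)/4$, and let $s$ be the largest even integer with $s\sigma\le\tau$. For $d\ge d_0(\kappa,J)$ we have $s\ge\max\{2,J,\tau/(2\sigma)\}$. Apply Lemma~\ref{lem:invisible} to the span of the coordinates of $\phi$. For even $j$ with $|j|\le s$, define
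\begin{equation}\label{eq:family}
\bar g=(1-\tau)f_{w,0}\one_{W^c},\qquad
\xi_j=\sum_{t\text{ odd},\,|t|<s}\sign(t-j)\,\zeta_t,\qquad
m_j=f_{w,j}\,(\bar g+\xi_j).
\end{equation}
On $W^c$ we have $f_{w,j}=f_{w,0}$ and $|\xi_j|\le s\sigma\le\tau$, so $\kappa<1-2\tau\le m_j\le1$. On a level $L_t\subseteq W$ we have $m_j=\zeta_t\in[0,1]$. By Markov's inequality,
\[
\P(m_j\le\kappa)\le\frac{s\Delta^{-2}}{1-\kappa}\le\frac{\Delta^{-2}}{4\sigma}\le d^{-k}.
\]
Thus $(f_{w,j},m_j)\in\Ps(d^{-k},\kappa)$. Its mean operator is $\E[(\bar g+\xi_j)\phi]=\E[\bar g\phi]$, which does not depend on $j$.

Keep the thresholds $j=-s+2i\lfloor s/J\rfloor$ for $0\le i\le J$. Any two of the resulting classifiers disagree on at least $s/(2J)$ levels of the slab. By \eqref{eq:level}, these levels have total mass at least $c(1-\kappa)/(J\sqrt k)$.

By Proposition~\ref{prop:twins}, all $J+1$ problems produce the same $J$ classifiers. By the triangle inequality, each classifier has risk below half the separation on at most one problem. This leaves one problem on which none does.
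\end{proof}

\subsection{Proof of lower bound: Theorem \ref{thm:convex}}

\begin{proof}
Carry out the construction \eqref{eq:family} with $J=1$ and with $\kappa'=\kappa/\beta$ in place of $\kappa$. When $\E[\tY\mid X]=g(X)$, the objective \eqref{eq:probe} is
\[
\E\Big[\tfrac{1+g}2\,\ell(p)+\tfrac{1-g}2\,\ell(-p)\Big]+\Psi(\theta),\qquad p=\langle\theta,\phi\rangle.
\]
Let $\theta$ minimize it for $g=\bar g$. There are subgradients $a(x)\in\partial\ell(p(x))$ and $b(x)\in\partial\ell(-p(x))$ such that, with $h=-(a+b)\in[\beta h_0,h_0]$,
\begin{equation}\label{eq:kkt}
0\in\tfrac12\E\big[(a-b-\bar gh)\phi\big]+\partial\Psi(\theta).
\end{equation}
For $j=\pm s$, put $g_j=\bar g+(\beta h_0/h)\,\xi_j$ and $m=f_{w,j}g_j$. Note that $\beta\le\beta h_0/h\le1$. On $W^c$ we therefore have $\kappa'<m\le1$, and on $L_t\subseteq W$ we have $\beta\zeta_t\le m\le\zeta_t$. Hence $m\le\kappa$ occurs only where $\zeta_t\le\kappa'$, and both problems lie in $\Ps(d^{-k},\kappa)$.

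Since $\E[\xi_j\phi]=0$, the inclusion \eqref{eq:kkt} still holds with $g_j$ in place of $\bar g$. By convexity, $\theta$ is a minimizer for both problems. Their Bayes classifiers disagree on $W$, so one of the two risks is at least $\P(W)/2\ge c(1-\kappa')/\sqrt k$.
\end{proof}

\subsection{Proof of upper bound: Theorem \ref{thm:upper}}

\begin{proof}
We first show that each $f=f_{w,j}$ has a polynomial $p_f$ of degree less than $k$ with
\begin{equation}\label{eq:approx}
\|f-p_f\|_1\le C/\sqrt k.
\end{equation}
The method is Fourier mollification, as in \citet{dkn}. Let $\Xi$ have density proportional to $(\sin(z/4)/z)^4$. Then $\E|\Xi|<\infty$, and its characteristic function vanishes outside $[-1,1]$. Put $\nu=\sqrt k/(2e)$ and $G(z)=\E\sign(z-j/\sqrt d+\Xi/\nu)$. This function is bounded by $1$ and has spectrum in $[-\nu,\nu]$, so $|G^{(k)}|\le\nu^k$ by Bernstein's inequality.

The variable $Z=w\cdot X/\sqrt d$ gives mass at most $C(y+d^{-1/2})$ to any interval of length $y$. Hence
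\[
\E|f(X)-G(Z)|\le2\,\P\big(|Z-j/\sqrt d|\le|\Xi|/\nu\big)\le C/\sqrt k.
\]
Let $p_f$ be the Taylor polynomial of $G$ at $0$ of degree $k-1$, evaluated at $Z$. Khintchine's inequality gives $\E|Z|^k\le k^{k/2}$, so $\E|G(Z)-p_f|\le\nu^kk^{k/2}/k!\le2^{-k}$. This proves \eqref{eq:approx}.

(i) For twins $(f,m)$ and $(f',m')$, the function $mf-m'f'$ is bounded by $2$ and orthogonal to $p_f-p_{f'}$. Therefore
\[
2\,\E\big[(m+m')\one_{\{f\ne f'\}}\big]=\langle mf-m'f',\,f-f'\rangle\le C/\sqrt k.
\]
The left side is at least $2\kappa(\P(f\ne f')-\epsilon)$.

(ii) The conditional noisy hinge risk at $x$ has minimum $1-m(x)$, attained by the score $f(x)$. It is at least $1$ when $f(x)p(x)\le0$. The loss is $1$-Lipschitz, so comparing a minimizer $p$ with $p_f$ gives $\E[m\one_{\{fp\le0\}}]\le C/\sqrt k$. The left side is at least $\kappa(R(p)-\epsilon)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:kernel}}

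\begin{proof}
Take $\tau$ and $s$ as in the proof of Theorem~\ref{thm:main}. Let $e_w$ be the distance from $\E_x[\phi\one_W]$ to the compact convex set $\{\E_x[u\phi\one_{W^c}]:\|u\|_\infty\le\tau\}$. By separation, there is $\theta_w$ of norm at most $1$ such that $A(w,x)=\langle\theta_w,\phi(x)\rangle$ satisfies
\[
e_w=\E_x[A\one_W]-\tau\E_x\big[|A|\one_{W^c}\big].
\]
Summing Lemma~\ref{lem:flat} over the $s$ levels gives $\E_we_w\le26s\Delta^{-20}\le d^{-k}/2$. Hence, for some $w$ and some $\|u\|_\infty\le\tau$, the function $\xi=\one_W-u\one_{W^c}$ has $\|\E[\xi\phi]\|\le d^{-k}/2$.

Use the targets $f_{w,-s}$ and $f_{w,s}$, with noisy regression functions $\bar g+\xi$ and $\bar g-\xi$ respectively. In both problems the RSS is $1$ on $W$ and lies in $[1-2\tau,1]$ elsewhere. The targets disagree on $W$.
\end{proof}

\subsection{Proof of the smoother bounds: Theorem \ref{thm:smoother}}

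Small classification error says nothing directly about the size of a score. The next lemma recovers that information from linearity. It is a quantitative form of the factorization theorems of \citet{nikishin} and \citet{maurey}, proved by the classical devices of truncation and exhaustion. We include a proof because we need the linear dependence on $\delta$.

\begin{lemma}\label{lem:factor}
Let $T$ be a linear map from $\R^\X$ to real random variables on a probability space with measure $\mu$. Suppose $\mu(|Tu|>1)\le\delta$ whenever $\|u\|_\infty\le1$. Then there is an event $G$ with $\mu(G^c)\le16\delta$ such that
\[
\mu\big(G\cap\{|Tu|>t\}\big)\le C\delta/t^2\qquad\text{for all }\|u\|_\infty\le1,\ t\ge1.
\]
\end{lemma}

\begin{proof}
Call a finite sequence $(u_i)$ a \emph{family} if $\sum_iu_i(z)^2\le1$ for every $z\in\X$. Its square function is $S=(\sum_i(Tu_i)^2)^{1/2}$. We first prove
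\begin{equation}\label{eq:square}
\mu(S>512)\le16\delta.
\end{equation}
With independent random signs, write $U=\sum_i\pm u_i=B+B'$, where $B=U\one_{\{|U|\le64\}}$. Then $\E B'(z)^2\le\E U(z)^4/64^2\le3/64^2$. The realizations of $B'$, suitably scaled, thus form a new family whose square function satisfies $S'^2=(64^2/3)\,\E(TB')^2$.

Fix a point of the probability space with $S>0$. By the Paley--Zygmund inequality, $|TU|\ge S/2$ with probability at least $3/16$ over the signs. If $S'\le2S$, Chebyshev's inequality gives $\P(|TB'|\ge S/4)\le192/64^2<1/16$. In that case $\P(|TB|\ge S/4)\ge1/8$.

Iterate the construction with fresh signs. This gives square functions $S_1=S,S_2,\dots$ and bounded parts $B_1,B_2,\dots$. With further independent signs, put
\[
V=\tfrac1{64}\sum_{l\ge1}\pm2^{-l}B_l,\qquad\text{so that }\|V\|_\infty\le1.
\]
At our fixed point, every $S_l$ is at most $\sum_z|T\one_{\{z\}}|$. So there is a first $l$ with $S_{l+1}\le2S_l$, and it satisfies $S_l\ge2^{l-1}S$. Thus $|TB_l|\ge2^{l-3}S$ with probability at least $1/8$. For at least one choice of the sign in front of $B_l$, $|TV|$ is at least the modulus of the $l$-th term. Hence $\P(|TV|\ge S/512)\ge1/16$. Fubini's theorem and the hypothesis give \eqref{eq:square}.

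Now call an event $E$ \emph{bad} if $0<\mu(E)\le\delta$ and some $u_E$ with $\|u_E\|_\infty\le1$ has $(Tu_E)^2>17\cdot512^2\,\delta/\mu(E)$ on $E$. Take a maximal collection of disjoint bad events, and let $G$ be the complement of their union.

If $\mu(G^c)>16\delta$, finitely many of these events have total measure in $(16\delta,17\delta]$. The functions $\sqrt{\mu(E)/(17\delta)}\,u_E$ then form a family that violates \eqref{eq:square}. So $\mu(G^c)\le16\delta$. Finally, $G\cap\{|Tu|>t\}$ has measure at most $\delta$ and is not bad, by maximality. Its measure is therefore at most $17\cdot512^2\,\delta/t^2$.
\end{proof}

Let $N_\rho$ be the noise operator, defined by $N_\rho\chi_S=\rho^{|S|}\chi_S$, and let $f_0(x)=\sign(\sum_ix_i)$. We use three facts from \citet[Chapters 5 and 9]{odonnell}.
\begin{enumerate}
\item[(F1)] Every halfspace $f$ satisfies $1-\langle f,N_\rho f\rangle\le C\sqrt{1-\rho}$ for $0\le\rho\le1$.
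\item[(F2)] $1-\langle f_0,N_\rho f_0\rangle\ge\frac2\pi\arccos\rho-C/\sqrt{(1-\rho^2)d}$ for $0\le\rho<1$.
\item[(F3)] A polynomial $K$ of degree $r$ on a Boolean cube satisfies $\|K\|_2\le3^r\|K\|_1$.
\end{enumerate}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:smoother}]
Fix $\kappa<a<b<1$ depending only on $\kappa$, and put $\nu=(b-a)/(b+a)$. Let
\[
\delta=c_0\sqrt{(\ln k)/k},\qquad N=\lfloor\log_2(1/\delta)\rfloor,
\]
where the small constant $c_0=c_0(\kappa)$ is chosen last. For $d\ge d_0(\kappa)$ we have $ck/c_0^2\le N/\delta^2\le d^{2/5}$.

Define $Tu(\omega,x)=\sum_ia_i(\omega,x)u(X_i)$. Below, probabilities involving $T$ are over $\omega$ and an independent uniform $x$.

\emph{Step 1: removing the label randomness.}
Let $m$ take values in $[a,b]$. Given $(\omega,x)$, the variable $\Xi=\hat p(x)-T(mf)$ is a sum of independent centered terms. It satisfies $\E\Xi^4\le C_\kappa(\E\Xi^2)^2$, since each label has conditional variance at least $1-b^2$. By H\"older's inequality, $\E\Xi_+=\E\Xi_-\ge c_\kappa(\E\Xi^2)^{1/2}$. By Cauchy--Schwarz, each of $\{\Xi\ge0\}$ and $\{\Xi\le0\}$ then has probability at least $c_\kappa$. Hence $\E R(\hat p)\ge c_\kappa\P(fT(mf)\le0)$.

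It therefore suffices to refute the following assumption:
\[
\P\big(fT(mf)\le0\big)\le\delta\qquad\text{for all }f=f_{w,0}\text{ and }m:\X\to[a,b].
\]

\emph{Step 2: normalization.}
Taking $m=\frac{a+b}2(1\pm\nu fu)$ gives
\[
\P\big(fTf\le\nu|Tu|\big)\le2\delta\qquad\text{whenever }\|u\|_\infty\le1.
\]
Let $T_1u=\nu Tu/|Tf_0|$, with $T_1u=0$ on the event $\{Tf_0=0\}$, which has probability at most $\delta$. The choice $f=f_0$ gives $\P(|T_1u|>1)\le2\delta$. The choice $u=f_0$ gives $\P(fT_1f<\nu^2)\le3\delta$.

Apply Lemma~\ref{lem:factor} to $T_1$, and put $T_2=\one_GT_1$. Integrating the tail bound shows that, for all $\|u\|_\infty\le1$ and all $f=f_{w,0}$,
\begin{equation}\label{eq:moments}
\E(|T_2u|-1)_+\le C\delta,\qquad\E(\nu^2-fT_2f)_+\le C\delta,\qquad\E|T_2u|^{3/2}\le C.
\end{equation}

\emph{Step 3: symmetrization.}
With $\pi$ a uniformly random signed permutation, define
\[
\bar Tu(x)=\E_{\pi,\omega}\,T_2(u\circ\pi^{-1})(\omega,\pi x).
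\]
This operator commutes with signed permutations, so $\bar T\chi_S=\lambda_{|S|}\chi_S$. Here $\lambda_j$ is the average of $\E[\chi_ST_2\chi_S]$ over $|S|=j$. By Jensen's inequality, the first two bounds in \eqref{eq:moments} hold for $\bar T$. In particular $|\lambda_j|\le2$.

For fixed $\omega$, the range of $u\mapsto T_2u(\omega,\cdot)$ has dimension at most $d^k$. Let $(q_i)$ be an Auerbach basis of it for the $L_{3/2}$ norm. Thus $\|q_i\|_{3/2}=1$, and the coefficients of any $q$ in the range are bounded by $\|q\|_{3/2}$. It follows that
\[
|\langle T_2\chi_S,\chi_S\rangle|\le\|T_2\chi_S\|_{3/2}\sum_i|\langle q_i,\chi_S\rangle|.
\]
The Hausdorff--Young inequality gives $\sum_S|\langle q_i,\chi_S\rangle|^3\le1$. Average over $|S|=j$ using H\"older's inequality, and then over $\omega$ using Jensen's inequality and \eqref{eq:moments}. The result is
\begin{equation}\label{eq:rank}
|\lambda_j|\le Cd^k\binom dj^{-1/3}.
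\end{equation}

\emph{Step 4: a large multiplier at degree about $\delta^{-2}$.}
Let $\gamma$ be a small absolute multiple of $\nu^4$, and put $t=\gamma/\delta^2$ and $\rho=1-1/t$. For small $c_0$ we have $\gamma t\ge1$. Let $\mathsf W_j$ be the Fourier weight of $f_0$ at degree $j$, and let $v_j=(1-\rho^j)\mathsf W_j$. Since $t\le d^{2/5}$, (F2) gives $\sum_jv_j\ge c/\sqrt t$.

By (F1), $\sum_j\min(1,j/t')\mathsf W_j\le C/\sqrt{t'}$ for every $t'\ge1$. Apply this with $t'=\gamma t$ and with $t'=t/\gamma$. It shows that the $v_j$ with $j\notin[\gamma t,t/\gamma]$ sum to at most $C\sqrt{\gamma/t}$.

Since $0\le f_0(f_0-N_\rho f_0)\le2$, the second bound in \eqref{eq:moments} yields
\[
\sum_j\lambda_jv_j=\langle\bar Tf_0,\,f_0-N_\rho f_0\rangle\ge\nu^2\sum_jv_j-C\delta.
\]
As $\delta=\sqrt{\gamma/t}$, our choice of $\gamma$ gives a degree $l\in[\gamma^2/\delta^2,\,1/\delta^2]$ with $\lambda_l\ge\nu^2/2$.

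\emph{Step 5: the logarithmic factor.}
Choose disjoint sets $S_1,\dots,S_N$ of $l$ coordinates each. The variables $y_i=\chi_{S_i}(x)$ are independent uniform signs. Define
\[
K(y)=\sum_{I\subseteq\{1,\dots,N\}}\lambda_{l|I|}\,\chi_I(y),\qquad u(x)=\sign K(y(x)).
\]
The event $y=(1,\dots,1)$ has probability $2^{-N}\ge\delta$. On this event $\bar Tu=\|K\|_1$, by Parseval. The first bound in \eqref{eq:moments} therefore gives $\|K\|_1\le C$.

Let $B\ge1$ be an absolute constant with $\|K\|_1+1\le B$, and put $\alpha=\nu^2/(4B)$ and $r=\lfloor\alpha^2N/8\rfloor$. For small $c_0$ we have $r\ge1$. Suppose that $|\lambda_{lj}|\le\delta$ for all $r<j\le N$. The part $K'$ of $K$ of degree at most $r$ then has $\|K'\|_1\le\|K\|_1+2^N\delta\le B$. Let $\bar y$ be the mean of the $y_i$. Splitting at $|\bar y|=\alpha$ and using (F3) and Hoeffding's inequality,
\[
\frac{\nu^2}2\le\lambda_l=\E[K'\bar y]\le\alpha B+3^rB\,\P(|\bar y|>\alpha)^{1/2}\le\frac{\nu^2}4+\sqrt2\,B\,3^re^{-\alpha^2N/4}.
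\]
The last term tends to $0$ as $N$ grows, so this is false for small $c_0$.

Hence some degree $L$ with $\gamma^2\alpha^2N/(8\delta^2)\le L\le N/\delta^2$ has $|\lambda_L|>\delta$. The constants $\gamma$ and $\alpha$ do not depend on $c_0$, so we may choose $c_0$ to ensure $12k\le L\le\sqrt d$. Then $\binom dL\ge d^{L/2}\ge d^{6k}$, and \eqref{eq:rank} gives $\delta\le Cd^{-k}$. This is false for large $d$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:smoother}]
We use a truncated noise operator, as in \citet{fkv}. Let $n=d^k$, $\rho=k^{-1/k}$ and
\[
\hat p(x)=\frac1n\sum_{i=1}^n\tY_i\sum_{|S|<k/2}\rho^{|S|}\chi_S(X_i)\chi_S(x).
\]
At most $d^{k-1}$ sets $S$ appear. Adding the squared bias and the variance,
\[
\E\|\hat p-N_\rho(mf)\|_2^2\le\rho^k+d^{k-1}/n\le2/k.
\]
The operator $N_\rho$ averages over a random $\rho$-correlated copy of $x$. Let $h(x)$ be the probability that this copy has a different value of $f$. Since $\kappa<m\le1$, we have $fN_\rho(mf)\ge\kappa-2h$. By (F1), $\E h\le C\sqrt{(\ln k)/k}$. An error or a tie requires $h>\kappa/4$ or $|\hat p-N_\rho(mf)|\ge\kappa/2$. Therefore
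\[
\E R(\hat p)\le\frac C\kappa\sqrt{\frac{\ln k}k}+\frac8{\kappa^2k}.\qedhere
\]
\end{proof}

\end{document}
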